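\documentclass[a4paper,12pt]{article}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
  \Large
  {\bf The UMVUE and the MLE of Discrete Graphical Models
    Compared by Counting Colorings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small

{\bf Abstract.}
Mano showed that the UMVUE (uniformly minimum variance unbiased
estimator) and the MLE (maximum likelihood estimator) of the expected
counts in a discrete graphical model agree exactly when the graph is
decomposable. That proof rests on two closed formulas for decomposable
models and on the theorem that every other graphical model can have an
irrational MLE. We give a short counting proof that uses none of these.
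For a decomposable graph, the UMVUE is read off from an urn scheme. For
any other graph, agreement of the estimators at a single sample size
$n\ge3$ would force $n-1$ to divide a power of $n-2$.

\normalsize

\section{Introduction}
\label{sect:intr}

Let $G$ be a finite simple graph with vertex set $V$. Each vertex $v$
carries a variable with a finite set of levels $\mathcal{I}_v$. As usual,
there are at least two levels, and we name two of them $0$ and $1$.
A {\it cell} is an element $j$ of $\mathcal{I}:=\prod_v\mathcal{I}_v$,
and $j_S$ is its restriction to $S\subset V$. A set of pairwise adjacent
vertices is {\it complete}, and a maximal complete set is a
{\it clique}. We write $[n]:=\{1,\ldots,n\}$.

\begin{definition}\label{defi:model}
  The {\it graphical model} $\mathcal{M}_G$ is the closure of the set of
  probability distributions
  \begin{equation}\label{para}
    p(j)=\frac{1}{Z(t)}\prod_{C\ {\rm clique}}t_C(j_C),
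    \quad j\in\mathcal{I},
  \end{equation}
  where the parameters $t_C(j_C)$ are positive and $Z(t)$ normalizes.
  The graph and the model are {\it decomposable} if $G$ has no chordless
  cycle of length at least four.
\end{definition}

This is the definition of decomposability in \cite{GMS06}; it is
equivalent to the recursive one \cite[Proposition~2.5]{Lau96}.

Draw $n\ge1$ independent observations from $p\in\mathcal{M}_G$. Let
$u(j)$ count those equal to $j$, and let $u(j_S)$ count those whose
restriction to $S$ is $j_S$; in particular, $u(j_\emptyset)=n$. The
numbers $u(j_S)$ form the $S$-{\it marginal}, and $b$ denotes the vector
of all clique marginals. We compare two estimators of the expected
counts $\mu=np$. One is the {\it uniformly minimum variance unbiased
estimator} (UMVUE) $\tilde\mu(b)$. The other is the {\it maximum
likelihood estimator} (MLE) $\hat\mu(b)=n\hat p$, where $\hat p$
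maximizes the likelihood over $\mathcal{M}_G$. As in \cite{Man25}, the
model is closed, so that samples with zero marginal counts also have
an MLE.

The comparison arises in sampling tables with given $b$. The exact
sampler studied by Mano \cite{Man25} draws one observation at a time with
probabilities proportional to the UMVUE, and its faster variant
substitutes the MLE. Theorem~2.9 of \cite{Man25} says that the two
estimators agree precisely for decomposable graphs, and that the MLE is
then a rational function of the counts.

The proof there has two parts. For a decomposable graph, it takes a
ratio of normalizing constants, given by Sundberg's formula
(\cite{Sun75}, \cite[Lemma~4.21]{Lau96}), and matches the result with the
known expression for the MLE \cite[Proposition~4.18]{Lau96}. For the
converse, it notes that the UMVUE takes rational values and invokes
Geiger et al.~\cite[Theorem~4.4]{GMS06}, by which the MLE of a
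non-decomposable model does not always do so. The difficulty lies in this
last theorem, which requires an algebraic analysis of the likelihood
equations of the four-cycle and a transfer to other graphs.

In this paper, we prove the theorem without solving any likelihood
equation. The UMVUE is $n$ times the conditional distribution of one
observation given $b$, and we need only decide whether this distribution
belongs to the model. On a chordless cycle, we choose $b$ so that the
samples are the proper colorings of the cycle. Then one conditional
independence relation fails, for a reason of divisibility.

Several ingredients are known. The question of whether the UMVUE belongs
to the model was already discussed by Haberman \cite[Chapter~1]{Hab74},
and the two preliminary lemmas below are standard; their counterparts
appear in \cite[Sections~2.1 and~2.2]{Man25}. The urn scheme for
decomposable models is classical (see \cite[Section~4.4]{Lau96} and
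\cite[Section~9.6]{Sul18}), and passing to a chordless cycle is also the
strategy of \cite{GMS06}. Independent sets of a cycle, which are our
color classes, have been used in related problems. Radchenko and
Rodriguez Villegas \cite{RV19} characterized decomposable graphs by a
hypergeometric property of the independence polynomial, excluding cycles
by asymptotics and irrationality. Danielewska and Ko{\l}odziejek
\cite{DK26} studied uniform tuples of independent sets with a given sum
in decomposable graphs. Their Remark~3.3 recalls that the sum of two
random independent sets of the four-cycle need not be Markov. We have not
found the coloring argument below in the literature.

Section~\ref{sect:est} contains the proof. Its only outside inputs are the
Lehmann--Scheff\'e theorem and Gibbs' inequality; a classical fact on
numbering vertices is reproved in the Appendix.
Section~\ref{sect:exam} illustrates the argument on two small cycles, and
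Section~\ref{sect:disc} comments on what it yields.

\section{The two estimators}
\label{sect:est}

We regard a sample as an array with one row for each observation and one
column for each vertex. Let $\Omega(b)$ be the set of arrays with clique
marginals $b$, and let
\[
  q_b(j):=\frac{\#\{\text{arrays in $\Omega(b)$ with first row $j$}\}}
  {\#\Omega(b)},\quad j\in\mathcal{I}.
\]

\subsection{The UMVUE}

\begin{lemma}\label{lemm:UMVUE}
  The UMVUE is $\tilde\mu(b)=nq_b$.
\end{lemma}

\begin{proof}
  Under \eqref{para}, each array in $\Omega(b)$ has probability
  $t^b/Z(t)^n$, where $t^b:=\prod_C\prod_{j_C}t_C(j_C)^{u(j_C)}$. By
  continuity, these arrays are equally likely under every
  $p\in\mathcal{M}_G$. Thus $b$ is sufficient, and symmetry of the rows
  gives $\mathbf{E}(u(j)\mid b)=nq_b(j)$, which is unbiased for $np(j)$.
  If a function $g(b)$ has mean zero throughout the model, the polynomial
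  $\sum_bg(b)\,\#\Omega(b)\,t^b$ vanishes for all positive $t$, so $g=0$.
  Hence $b$ is complete. By the Lehmann--Scheff\'e theorem
  \cite[Theorem~2.1.11]{LC98}, an unbiased function of a complete
  sufficient statistic is the unique UMVUE.
\end{proof}

\subsection{The MLE}

\begin{lemma}\label{lemm:MLE}
  We have $\tilde\mu(b)=\hat\mu(b)$ if and only if
  $q_b\in\mathcal{M}_G$.
\end{lemma}

\begin{proof}
  The condition is necessary because $\hat p\in\mathcal{M}_G$.
  Conversely, the likelihood of $p\in\mathcal{M}_G$ is the same for all
  arrays in $\Omega(b)$. It therefore equals its geometric mean over
  $\Omega(b)$, which is $\prod_jp(j)^{nq_b(j)}$, with $0^0=1$. By Gibbs'
  inequality, $p=q_b$ is the unique maximizer of this product among all
  probability distributions.
\end{proof}

To test membership, we use two immediate consequences of
Definition~\ref{defi:model}. For $T\subset V$, let $e_T$ be the cell
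equal to $1$ on $T$ and $0$ elsewhere.

\begin{itemize}
\item[(a)] A distribution proportional to a product of non-negative
  functions, each depending only on the variables of a complete set, lies
  in $\mathcal{M}_G$. Indeed, add $\epsilon>0$ to each factor, normalize,
  and let $\epsilon\to0$.
\item[(b)] If distinct vertices $v,w$ are not adjacent, every
  $p\in\mathcal{M}_G$ satisfies
  \[
    p(e_\emptyset)\,p(e_{\{v,w\}})=p(e_{\{v\}})\,p(e_{\{w\}}).
  \]
  Indeed, no clique contains both vertices, so each factor of
  \eqref{para} satisfies this identity, and it persists in the closure.
\end{itemize}

\subsection{Coincidence and decomposability}

The vertices of a decomposable graph can be numbered so that, for each
$v$, the set $S_v$ of its earlier neighbors is complete
(\cite{Dir61,FG65}; see the Appendix). We put $K_v:=S_v\cup\{v\}$.
The following is Theorem~2.9 of \cite{Man25}, with an added assertion
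about the sample size.

\begin{theorem}\label{theo:main}
  The equality $\tilde\mu(b)=\hat\mu(b)$ holds for all samples if and
  only if $G$ is decomposable. In that case, the MLE is the rational
  function of the counts
  \begin{equation}\label{rational}
    \hat\mu_j(b)=n\prod_{v\in V}\frac{u(j_{K_v})}{u(j_{S_v})},
    \quad j\in\mathcal{I},
  \end{equation}
  where $0/0$ is read as $0$. Otherwise, the equality fails for some
  sample of each size $n\ge3$.
\end{theorem}

\begin{proof}
  (if) Each $K_v$ is complete, and each clique is $K_v$ for its last
  vertex $v$. Hence $\Omega(b)$ consists of the arrays that have the
  observed $K_v$-marginal for every $v$.

  Fill in such an array column by column. When we reach column $v$, the
  $S_v$-marginal is already correct, because $S_v$ is empty or is
  contained in $K_w$ for its last vertex $w$. Group the rows by their
  restriction $s$ to $S_v$, so that group $s$ has $u(s)$ rows. The
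  condition on column $v$ is that, for each $s$ and each level $y$,
  exactly $u(s,y)$ rows of group $s$ receive $y$. Since
  $\sum_yu(s,y)=u(s)$, this can be done, in a number of ways that does
  not depend on the earlier columns. Choosing uniformly at every stage
  therefore produces a uniform element of $\Omega(b)$.

  Given the earlier columns, a row in group $s$ receives $y$ with
  probability $u(s,y)/u(s)$. Multiplying along the first row, we obtain
  \[
    q_b(j)=\prod_{v\in V}\frac{u(j_{K_v})}{u(j_{S_v})};
  \]
  if a denominator vanishes, $j$ cannot occur as a row and both sides
  are zero. By (a), $q_b\in\mathcal{M}_G$. Lemmas~\ref{lemm:UMVUE}
  and~\ref{lemm:MLE} give $\hat\mu(b)=\tilde\mu(b)=nq_b$, which is
  \eqref{rational}.

  \smallskip\noindent
  (only if) Let $1,2,\ldots,k$, with $k\ge4$, be the successive vertices
  of a chordless cycle, and let $n\ge3$. The cycle has {\it proper
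  colorings} $f:[k]\to[n]$, that is, maps giving adjacent vertices
  different colors. Encode $f$ as the array with a $1$ in row $f(v)$ of
  column $v$ for each $v\in[k]$, and with $0$ everywhere else.

  Since the cycle has no chord, its vertices in any one clique $C$ have
  different colors. The rows restricted to $C$ thus consist of one unit
  vector for each vertex of $C\cap[k]$, together with zero vectors. So
  all these arrays have the same clique marginals $b$. Conversely, $b$
  determines the vertex and edge marginals. In any array of $\Omega(b)$,
  the former force a single $1$ in each column of the cycle and $0$
  everywhere else, and the latter put the $1$'s of adjacent columns in
  different rows. Hence $\Omega(b)$ is exactly the set of proper
  colorings.

  Let $T\subset[k]$ contain no two adjacent vertices. The first row is
  $e_T$ exactly when $T$ is the set of vertices of color $1$. Therefore
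  $q_b(e_T)=N(T)/\#\Omega(b)$, where $N(T)$ counts the proper colorings of
  the cycle with $T$ deleted, using the other $c:=n-1\ge2$ colors.
  A path on $l$ vertices has $c(c-1)^{l-1}$ such colorings. Deleting
  vertex $1$ or vertex $3$ leaves a path on $k-1$ vertices, while
  deleting both leaves paths on $1$ and $k-3$ vertices. Thus
  \[
    N(\{1\})=N(\{3\})=c(c-1)^{k-2},\qquad N(\{1,3\})=c^2(c-1)^{k-4}.
  \]
  If $q_b$ were in $\mathcal{M}_G$, then (b) would give
  \[
    N(\emptyset)=\frac{N(\{1\})\,N(\{3\})}{N(\{1,3\})}=(c-1)^k
    \equiv\pm1\pmod c.
  \]
  But $c$ divides $N(\emptyset)$, since vertex $1$ takes each of the $c$
  colors equally often. Hence $q_b\notin\mathcal{M}_G$, and
  $\tilde\mu(b)\ne\hat\mu(b)$ by Lemma~\ref{lemm:MLE}.
\end{proof}

\begin{remark}\label{rema:poisson}
  The theorem also covers independent Poisson counts with means
  $\lambda p(j)$, because both estimators are unchanged. The total $n$ is
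  a function of $b$, and given $n$ the counts are multinomial.
  Completeness follows as in Lemma~\ref{lemm:UMVUE}, with a power series
  in place of the polynomial. The likelihood gains the factor
  $e^{-\lambda}\lambda^n$, which is largest at $\lambda=n$. For $n=0$
  both estimators vanish.
\end{remark}

\begin{remark}\label{rema:two}
  The bound $n\ge3$ is sharp for every graph. For $n=1$, $q_b$ is a
  point mass, which lies in $\mathcal{M}_G$ by (a). For two observations
  $x,y$, the vertex marginals determine the second row from the first.
  A cell $j$ can be the first row exactly when $j_C\in\{x_C,y_C\}$ for
  all cliques $C$: take the remaining entry of each column as the second
  row. So $q_b(j)$ is proportional to $\prod_C1\{j_C\in\{x_C,y_C\}\}$,
  and (a) applies again. Samples of size two with given marginals were
  studied in detail by Hara et al.~\cite{HAT06}.
\end{remark}

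\section{Numerical examples}
\label{sect:exam}

This section is not needed for the proof. Let $G$ be the cycle of length
$k=4$ or $5$, let $n=3$, and take the marginals $b$ constructed above.
The two cycles have $18$ and $30$ proper colorings with three colors,
respectively, and the UMVUE follows from the numbers $N(T)$.

The MLE is the unique element of $n\mathcal{M}_G$ with clique marginals
$b$ \cite[Theorem~4.8]{Lau96}. To find it, give weight $z^{|T|}$ to
$e_T$ when $T$ contains no two adjacent vertices, and weight zero to all
other cells. The resulting distribution lies in $\mathcal{M}_G$ by (a).
It has the required marginals when each variable equals $1$ with
probability $1/3$. This condition is $z^2=z+1$ for $k=4$ and $z^2=2z+1$
for $k=5$. Table~\ref{tabl:1} lists the values.

\begin{table}[ht]
  \small
  \caption{The estimators at the cell $e_T$ for three observations,
    where $T$ contains no two adjacent vertices.}
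  \label{tabl:1}\smallskip
  \centering
  \begin{tabular}{ccccc}
    $k$ & Estimator & $|T|=0$ & $|T|=1$ & $|T|=2$\\
    \hline
    4 & UMVUE & $1/3$ & $1/3$ & $2/3$\\
      & MLE   & $\sqrt5-2$ & $(3-\sqrt5)/2$ & $(\sqrt5-1)/2$\\
    \hline
    5 & UMVUE & $0$ & $1/5$ & $2/5$\\
      & MLE   & $5\sqrt2-7$ & $3-2\sqrt2$ & $\sqrt2-1$\\
    \hline
  \end{tabular}
\end{table}

For $k=5$ even the supports differ. No array in $\Omega(b)$ has a zero
row, because an odd cycle cannot be colored with two colors, yet the MLE
of that cell is positive. Thus Proposition~2.5 of \cite{Man25}, which
asserts that the MLE vanishes on any cell absent from all tables with
the given marginals, needs a further hypothesis. The proof of
Theorem~2.9 in \cite{Man25} does not use that proposition.

\section{Discussion}
\label{sect:disc}

Both directions of Theorem~\ref{theo:main} come from looking at one row
of a uniformly chosen array. For decomposable graphs, the closed form of
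the MLE is a conclusion of the argument, and no normalizing constant is
evaluated. For the other graphs, the number of colorings of a path
replaces the irrationality theorem of \cite{GMS06}, and one calculation
covers all cycle lengths and all sample sizes $n\ge3$.

For sequential sampling from a graphical model, Remark~\ref{rema:two}
shows that the MLE gives the exact transition probabilities at every
attainable $b$ with at most two counts left. By
Theorem~\ref{theo:main}, it does so with three counts left only if the
graph is decomposable.

\section*{Appendix}

For completeness, we recall a standard proof that the numbering used in
Theorem~\ref{theo:main} exists. The result is due to Dirac \cite{Dir61}
and Fulkerson and Gross \cite{FG65}. Call a vertex {\it simplicial} if its
neighbors form a complete set. We show by induction on $|V|$ that a
decomposable graph has a simplicial vertex outside any given complete set
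$K\ne V$.

This is clear if $G$ is complete. Otherwise, choose a vertex $a$ that is
not adjacent to all other vertices, taking it in $K$ if possible. In
either case, the set $W$ consisting of $a$ and its neighbors contains
$K$, and $W\ne V$. Let $D$ be a connected component of $G-W$, and let $S$
be the set of vertices outside $D$ with a neighbor in $D$. All vertices
of $S$ are neighbors of $a$. If two of them were not adjacent, a shortest
path joining them through $D$ would form with $a$ a chordless cycle of
length at least four. So $S$ is complete. The graph induced on $D\cup S$
omits $a$, and by induction it has a simplicial vertex in $D$. This vertex
lies outside $K$ and has no neighbor outside $D\cup S$, so it is
simplicial in $G$.

Now take $K=\emptyset$, give a simplicial vertex the last number, delete
it, and repeat on the remaining graph, which is again decomposable.

\begin{thebibliography}{99}

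\bibitem{DK26}
I.~Danielewska and B.~Ko{\l}odziejek.
Graphical models for multivariate count data.
arXiv:2608.11366, 2026.

\bibitem{Dir61}
G.~A. Dirac.
On rigid circuit graphs.
{\it Abh. Math. Sem. Univ. Hamburg} {\bf 25} (1961), 71--76.

\bibitem{FG65}
D.~R. Fulkerson and O.~A. Gross.
Incidence matrices and interval graphs.
{\it Pacific J. Math.} {\bf 15} (1965), 835--855.

\bibitem{GMS06}
D.~Geiger, C.~Meek, and B.~Sturmfels.
On the toric algebra of graphical models.
{\it Ann. Statist.} {\bf 34} (2006), 1463--1492.

\bibitem{Hab74}
S.~J. Haberman.
{\it The Analysis of Frequency Data.}
University of Chicago Press, 1974.

\bibitem{HAT06}
H.~Hara, S.~Aoki, and A.~Takemura.
Fibers of sample size two of hierarchical models and Markov bases of
decomposable models for contingency tables.
Technical Report METR 2006-66, University of Tokyo, 2006.

\bibitem{Lau96}
S.~L. Lauritzen.
{\it Graphical Models.}
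Oxford University Press, 1996.

\bibitem{LC98}
E.~L. Lehmann and G.~Casella.
{\it Theory of Point Estimation,} 2nd ed.
Springer, 1998.

\bibitem{Man25}
S.~Mano.
Direct sampling from conditional distributions by sequential maximum
likelihood estimations.
{\it Algebraic Statistics} {\bf 16} (2025), 175--199.
Statements are numbered as in the revised version of arXiv:2502.00812.

\bibitem{RV19}
D.~Radchenko and F.~Rodriguez Villegas.
Independence polynomials and hypergeometric series.
arXiv:1908.11231, 2019.

\bibitem{Sul18}
S.~Sullivant.
{\it Algebraic Statistics.}
American Mathematical Society, 2018.

\bibitem{Sun75}
R.~Sundberg.
Some results about decomposable (or Markov-type) models for
multidimensional contingency tables: distribution of marginals and
partitioning of tests.
{\it Scand. J. Statist.} {\bf 2} (1975), 71--79.

\end{thebibliography}

\end{document}
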